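\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}

\begin{document}
\title{Finite-Time Tracking and Sharp Convergence Rates in Lyapunov-Based ResNet Adaptive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adaptive controller that tunes every layer of a deep residual neural network (ResNet) is known to track asymptotically, from a bounded set of initial conditions, if its sliding-mode gain exceeds the reconstruction error plus a Taylor remainder. This paper shows that, under the same hypotheses and with the same control law, an observer-based term in the adaptation law makes the tracking error identically zero after a finite time. No excitation is required, and the weight estimates converge. If the gain of the new term is large enough, the settling time is bounded uniformly over all references with given amplitude and velocity bounds. Rates are also obtained for the original adaptation law, given a $C^2$ drift, a $C^2$ quasi-periodic reference with $d$ Diophantine frequencies, and a proportional gain no smaller than a one-sided Lipschitz constant of the approximation error. The weights and the tracking error then converge as $O(t^{-2/(d+1)})$, and the tracking error is $O(t^{-3/2})$ in the periodic case. An example, valid for every tanh ResNet, attains the weight exponent for every $d$ and the exponent $3/2$ on an open set of initial conditions. In particular, the original law does not guarantee finite-time tracking.
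\end{abstract}

\section{Introduction}

Neural networks allow a feedback controller to cancel a nonlinearity for which no structured model is available. When the weights are updated during operation, the update law is usually obtained from a Lyapunov function. Such laws were developed for one hidden layer in \cite{Lewis} and for all layers of a fully-connected deep neural network (DNN) in \cite{PatilDNN}. Patil, Le, Griffis, and Dixon \cite{Patil} extended the approach to deep residual neural networks (ResNets) \cite{He}. Their theorem gives bounded signals and asymptotic tracking from an explicit ball of initial conditions, provided a sliding-mode gain exceeds the sum of the reconstruction error and the second-order Taylor remainder of the network. It gives no convergence rate, and it does not say whether the reference is ever tracked exactly.

Other results on all-layer adaptation obtain more information by assuming excitation. The composite law in \cite{Composite} gives exponential convergence to a neighborhood of the origin under persistent excitation. The concurrent learning laws in \cite{Hart} give convergence to a neighborhood under finite-time excitation. For linearly parameterized uncertainty, finite-time stabilization of an equilibrium is treated in \cite{Hong}, and the recent result in \cite{Cruz} achieves finite-time set-point regulation of Euler--Lagrange systems under interval excitation.

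Finite-time tracking can also be enforced by a stronger robust term. One can use a higher-order sliding mode whose gains dominate the derivative of the uncertainty \cite{Levant}, or a switching gain that dominates the entire estimation error \cite{Utkin}; see \cite{Crane} for a recent neural design of the latter type. The gain in \cite{Patil} is not of this type, since it does not have to cover the part of the approximation error that is linear in the weight error. That part is left to adaptation. The difficulty is that adaptation is driven by the tracking error, so it slows down as the approximation error approaches the level that the sliding-mode term can reject.

This paper removes this obstruction and quantifies its effect on the original law. The contributions are as follows.
\begin{enumerate}
\item An observer with a \emph{smaller} switching gain than the controller is added to the adaptation law. With the control law, gain condition, and initial set of \cite{Patil}, the tracking error vanishes after a finite time for every bounded reference with bounded derivative. If the gain $\lambda$ of the new term is large enough, the settling time is at most a classical sliding-mode reaching time plus $O(\lambda^{-1/2})$, uniformly over references with given bounds. The bounds on the control input and on the length of the weight trajectory do not depend on $\lambda$ (Theorem \ref{thm:finite}).
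\item For the original law, with a Lipschitz drift and a lower bound on the proportional gain, a convergence estimate is given for every such reference. For a $C^2$ drift and a $C^2$ quasi-periodic reference with $d$ Diophantine frequencies, the weights and the tracking error converge as $O(t^{-2/(d+1)})$. If $d=1$, the tracking error is $O(t^{-3/2})$ (Theorem \ref{thm:rates}).
\item In this quasi-periodic setting, suppose the limiting weights satisfy a nondegeneracy condition. Then, for any proportional gain, either tracking becomes exact in finite time, or the weights converge at the exact order $t^{-2/(d+1)}$ and the envelope of the tracking error has the exact order $t^{-3/(d+1)}$ (Theorem \ref{thm:exact}). For every tanh ResNet, an example exhibits the second alternative on an open set of initial conditions (Theorem \ref{thm:example}).
\end{enumerate}
None of these results assumes that the weights are identifiable, and the limiting weights need not be the ideal ones. The main tool is an estimate that bounds the subsequent motion of the weights by the current errors and the amount by which the approximation error exceeds the switching gain (Lemmas \ref{lem:short} and \ref{lem:tail}).

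Several ingredients come from earlier work. Combining tracking and prediction errors is composite adaptation \cite{Slotine,Duarte}, and transient bounds of order $\lambda^{-1/2}$ are familiar from predictor-based designs \cite{Hovakimyan}. The use of a margin to obtain finitely many corrections goes back to the perceptron theorem \cite{Novikoff} and to Yakubovich's finitely convergent algorithms \cite{Yakubovich}; see also \cite{History}. Lemmas \ref{lem:short} and \ref{lem:tail} are dynamic analogues of error bounds under a Slater condition \cite{Robinson}. Short departures from a sliding surface are analyzed locally in the theory of sliding bifurcations \cite{diBernardo}. The periodic estimate adapts a standard argument for monotone summable residuals \cite{Davis}, and Lemma \ref{lem:occupation} uses the classical method of band-limited majorants and minorants \cite{Montgomery}.

\subsubsection*{Notation and Preliminaries}

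The Euclidean norm is $\|\cdot\|$, other $p$-norms carry a subscript, and $a_+\triangleq\max\{a,0\}$. The Lebesgue measure of $A\subset\R$ is $|A|$. The torus $\T^d\triangleq\R^d/(2\pi\mathbb{Z})^d$ has the flat distance $\dist$. The relation $a(t)\asymp b(t)$ means that $a/b$ lies between two positive constants for all large $t$. The function $\sgn$ acts componentwise. Its Filippov regularization $K[\sgn](v)$ is the subdifferential of $\|v\|_1$. Thus it is monotone, and every $\xi\in K[\sgn](v)$ satisfies $\|\xi\|_\infty\le1$ and $v^T\xi=\|v\|_1$. A solution means a maximal Filippov solution \cite{Filippov}. Uniqueness is not assumed, and differential relations hold for almost all time.

\section{System Dynamics and Control Design}

The plant is
\begin{equation}
\dot x=f(x)+u,\label{eq:plant}
\end{equation}
with measured state $x\in\R^n$, input $u\in\R^n$, and unknown continuous drift $f$. A reference $x_d$ is called \emph{admissible} if it is continuously differentiable and satisfies $\|x_d\|\le\overline{x_d}$ and $\|\dot x_d\|\le\overline{v_d}$ for given constants $\overline{x_d}$ and $\overline{v_d}$. The objective is to make $e\triangleq x-x_d$ zero after a finite time.

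\subsection{ResNet Architecture}

As in \cite{Patil}, a ResNet with $m$ blocks is the map $\Phi(x,\theta)\triangleq\eta_{m+1}$, where $\eta_1\triangleq x$ and
\begin{equation}
\eta_{p+1}\triangleq\eta_p+\left(V_{p,k_p}^T\phi_{p,k_p}\circ\cdots\circ V_{p,1}^T\phi_{p,1}\right)\left(V_{p,0}^T\eta_p\right),\qquad p=1,\ldots,m.\label{eq:resnet}
\end{equation}
Block $p$ has $k_p\ge1$ hidden layers with smooth activations $\phi_{p,j}$, and $\theta$ collects the entries of all the matrices $V_{p,j}$. The Jacobian $\Phi'\triangleq\partial\Phi/\partial\theta$ is computed explicitly in \cite[Sec. II-B]{Patil}. Only the smoothness of $\Phi$ is used before Section \ref{sec:example}. The function approximation error is denoted by
\[
g(x,\theta)\triangleq f(x)-\Phi(x,\theta).
\]

\begin{assumption}\label{as:approx}
There are ideal weights $\theta^*$ and constants $\kappa,\overline\varepsilon,\overline\Delta>0$ such that
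\begin{equation}
\|g(x,\theta^*)\|\le\overline\varepsilon,\qquad
\|\Phi(x,\theta^*)-\Phi(x,\theta)-\Phi'(x,\theta)(\theta^*-\theta)\|\le\overline\Delta\label{eq:bounds}
\end{equation}
for all $x\in\mathcal X\triangleq\{\|x\|\le\kappa+\overline{x_d}\}$ and $\theta\in\Theta\triangleq\{\|\theta-\theta^*\|\le\kappa\}$.
\end{assumption}

\begin{rem}
These are the constants of \cite[Theorem 1]{Patil}, where the first bound comes from universal approximation and the second from smoothness. As in that result, (\ref{eq:bounds}) is used only along closed-loop solutions.
\end{rem}

\subsection{Control and Adaptation Laws}

Let $\hat\theta$ be the weight estimate and $\tilde\theta\triangleq\theta^*-\hat\theta$. The control law of \cite{Patil} is retained:
\begin{equation}
u\triangleq\dot x_d-\Phi(x,\hat\theta)-\sigma_ee-\sigma_s\sgn(e),\label{eq:u}
\end{equation}
with $\sigma_e>0$ and the same gain condition,
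\begin{equation}
\sigma_s>\overline\varepsilon+\overline\Delta.\label{eq:gain}
\end{equation}
Since (\ref{eq:gain}) is strict, a second gain $\sigma_o\in(\overline\varepsilon+\overline\Delta,\sigma_s)$ can be selected. The observer and the adaptation law are
\begin{align}
\dot{\hat x}&\triangleq\Phi(x,\hat\theta)+u+\sigma_o\sgn(y),\qquad y\triangleq x-\hat x,\qquad\hat x(0)=x(0),\label{eq:observer}\\
\dot{\hat\theta}&\triangleq\Gamma\Phi'(x,\hat\theta)^T(e+\lambda y),\label{eq:law}
\end{align}
where $\Gamma$ is symmetric positive definite and $\lambda\ge0$. For $\lambda=0$ the observer has no effect, and (\ref{eq:law}) is the law of \cite{Patil}, called the \emph{original law} below. With $G(t)\triangleq g(x(t),\hat\theta(t))$, the errors satisfy
\begin{equation}
\dot e\in G-\sigma_ee-\sigma_sK[\sgn](e),\qquad \dot y\in G-\sigma_oK[\sgn](y).\label{eq:loop}
\end{equation}

\begin{rem}
The observer adds $n$ states and needs neither $\dot x$ nor another evaluation of the network. While $e=0$, the original law is idle even if $\|G\|_\infty$ is almost $\sigma_s$. In that situation the observer cannot slide, so it still provides an error signal for adaptation.
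\end{rem}

\section{Stability Analysis}

Let $z\triangleq[e^T,\tilde\theta^T]^T$, and let $\alpha_1,\alpha_2>0$ satisfy $\alpha_1\|z\|^2\le\frac12\|e\|^2+\frac12\tilde\theta^T\Gamma^{-1}\tilde\theta\le\alpha_2\|z\|^2$ for all $z$. The initial set of \cite{Patil} is $\mathcal S\triangleq\{\|z\|<\kappa\sqrt{\alpha_1/\alpha_2}\}$. The following \emph{standing hypotheses}, which are those of \cite[Theorem 1]{Patil}, are in force throughout this section: the reference is admissible, Assumption \ref{as:approx} and (\ref{eq:gain}) hold, and $z(0)\in\mathcal S$.

The symbols $c$ and $C$ denote positive constants that may change between occurrences. They may depend on $f$, $\Phi$, $\overline{x_d}$, $\overline{v_d}$, the quantities in Assumption \ref{as:approx}, and the gains $\sigma_e,\sigma_s,\sigma_o,\Gamma$. Unless stated otherwise, they do not depend on $\lambda$, the reference, or the solution. Define
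\[
\mathcal V\triangleq\frac12\|e\|^2+\frac\lambda2\|y\|^2+\frac12\tilde\theta^T\Gamma^{-1}\tilde\theta,\qquad
I(t,s)\triangleq\int_t^s\left(\|e\|_1+\lambda\|y\|_1\right)d\tau,\qquad R(t)\triangleq I(t,\infty),
\]
and let $\mu\triangleq\sigma_o-\overline\varepsilon-\overline\Delta>0$. The first lemma repeats the Lyapunov computation of \cite{Patil}, but keeps the terms that are linear in the errors.

\begin{lem}\label{lem:basic}
Every solution exists on $[0,\infty)$ and satisfies $\mathcal V<\alpha_1\kappa^2$ and $(x,\hat\theta)\in\mathcal X\times\Theta$. The signals $u,\dot x,\dot e,\dot y$ are bounded by $C$, and for $t\le s$,
\begin{equation}
\mu I(t,s)\le\mathcal V(t)-\mathcal V(s),\qquad\int_t^s\|\dot{\hat\theta}\|\,d\tau\le CI(t,s).\label{eq:dissipation}
\end{equation}
Moreover, $R(0)\le C$, $e\to0$, $\lambda y\to0$, and $\hat\theta$ has a limit $\theta_\infty$ with $\|\hat\theta(t)-\theta_\infty\|\le CR(t)$.
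\end{lem}

\begin{IEEEproof}
While $\|z\|<\kappa$, the pair $(x,\hat\theta)$ lies in $\mathcal X\times\Theta$, and (\ref{eq:bounds}) gives $\|G-\Phi'\tilde\theta\|\le\overline\varepsilon+\overline\Delta$. Hence
\[
\dot{\mathcal V}=(e+\lambda y)^T(G-\Phi'\tilde\theta)-\sigma_e\|e\|^2-\sigma_s\|e\|_1-\lambda\sigma_o\|y\|_1\le-\mu\left(\|e\|_1+\lambda\|y\|_1\right).
\]
Since $y(0)=0$, it follows that $\alpha_1\|z\|^2\le\mathcal V\le\mathcal V(0)<\alpha_1\kappa^2$, so $\|z\|$ never reaches $\kappa$. Compactness of $\mathcal X\times\Theta$ bounds $u,\dot x,\dot e,\dot y$, and $\Phi'$. This proves global existence, (\ref{eq:dissipation}), and $R(0)\le\alpha_1\kappa^2/\mu$. The signals $e$ and $\lambda y$ are integrable and Lipschitz, so they tend to zero. The last assertion follows from (\ref{eq:dissipation}).
\end{IEEEproof}

The next step compares the weights with their own earlier value. Fix $t$, and for $s\ge t$ write $w(s)\triangleq\hat\theta(s)-\hat\theta(t)$ and $I\triangleq I(t,s)$. Since $\|w\|\le CI$ and $\Theta$ is convex, Taylor's theorem gives
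\begin{equation}
\left\|G(s)+\Phi'(x(s),\hat\theta(s))w(s)-g(x(s),\hat\theta(t))\right\|\le CI^2.\label{eq:taylor}
\end{equation}
The first inequality in (\ref{eq:dissipation}) gives a bound in the opposite direction,
\begin{equation}
\mu I\le\frac12\left(\|e(t)\|^2-\|e(s)\|^2\right)+\frac\lambda2\|y(t)\|^2+C\|w(s)\|.\label{eq:reverse}
\end{equation}
Thus, apart from boundary terms, the length of the weight trajectory is bounded by a multiple of its net displacement. The following lemma absorbs the remainder in (\ref{eq:taylor}).

\begin{lem}\label{lem:scalar}
Let $\iota$ be a continuous function on an interval, with values in $[0,\overline I]$, that vanishes at the left endpoint. If $\iota^2\le C_0(P^2+P\iota+\iota^3)$ for constants $C_0>0$ and $P\ge0$, then $\iota\le C_1P$, where $C_1$ depends only on $C_0$ and $\overline I$.
\end{lem}

\begin{IEEEproof}
Wherever $\iota\le1/(2C_0)$, the hypothesis gives $\iota^2\le2C_0(P^2+P\iota)$, and hence $\iota\le AP$ with $A\triangleq2C_0+\sqrt{2C_0}$. If $AP<1/(2C_0)$, then $\iota$ cannot take the value $1/(2C_0)$, so $\iota\le AP$ everywhere by continuity. Otherwise, $\iota\le\overline I\le2C_0A\overline IP$.
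\end{IEEEproof}

\subsection{Finite-Time Tracking}

\begin{lem}\label{lem:short}
Let $\lambda>0$, $t\ge0$, $h>0$, and $\delta_o\triangleq\max_{s\in[t,t+h]}\big(\|g(x(s),\hat\theta(t))\|_\infty-\sigma_o\big)_+$. Then
\[
I(t,t+h)\le CP,\qquad P\triangleq h+\sqrt\lambda\,\|y(t)\|+\delta_o,
\]
where $C$ is independent of $\lambda$, $t$, and $h$.
\end{lem}

\begin{IEEEproof}
On $[t,t+h]$, let $W\triangleq\frac\lambda2\|y\|^2+\frac12w^T\Gamma^{-1}w$. By (\ref{eq:law}), (\ref{eq:loop}), and (\ref{eq:taylor}),
\[
\dot W=\lambda y^T(G+\Phi'w)-\lambda\sigma_o\|y\|_1+e^T\Phi'w\le(\delta_o+CI^2)\lambda\|y\|_1+CI.
\]
Since $I$ is nondecreasing in $s$, integration yields
\[
c\|w\|^2\le\frac\lambda2\|y(t)\|^2+\delta_oI+CI^3+ChI\le C(P^2+PI+I^3).
\]
By Lemma \ref{lem:basic}, $\|e\|^2$ is $C$-Lipschitz and $\sqrt\lambda\|y\|\le C$. Therefore (\ref{eq:reverse}) gives $I\le C(P+\|w\|)$. It follows that $I^2\le C(P^2+PI+I^3)$, and Lemma \ref{lem:scalar} applies.
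\end{IEEEproof}

\begin{thm}\label{thm:finite}
Let the plant (\ref{eq:plant}) be controlled by (\ref{eq:u}), (\ref{eq:observer}), and (\ref{eq:law}) with $\lambda>0$, under the standing hypotheses.
\begin{enumerate}
\item[(i)] For every solution there is $T<\infty$ such that $e(t)=0$ for all $t\ge T$. The signals $z$, $u$, and $\dot{\hat\theta}$ are bounded, and $\hat\theta$ converges. The bounds on $z$, $u$, and $\int_0^\infty\|\dot{\hat\theta}\|\,dt$ are independent of $\lambda$.
\item[(ii)] For every $\beta\in(0,\sigma_s-\sigma_o)$ there are $\lambda_0,C_\beta>0$, independent of the admissible reference and of the solution, such that for $\lambda\ge\lambda_0$ one can take
\begin{equation}
T=\frac1{\sigma_e}\ln\left(1+\frac{\sigma_e\|e(0)\|_\infty}{\beta}\right)+\frac{C_\beta}{\sqrt\lambda}.\label{eq:settling}
\end{equation}
\end{enumerate}
\end{thm}

\begin{IEEEproof}
The boundedness and weight convergence statements follow from Lemma \ref{lem:basic}, which also gives $\|\dot{\hat\theta}\|\le C(1+\sqrt\lambda)$. Fix $\beta\in(0,\sigma_s-\sigma_o)$ and let $\gamma\triangleq(\sigma_s-\sigma_o-\beta)/2$. The aim is to find $\tau$ such that
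\begin{equation}
\|G(s)\|_\infty\le\sigma_o+2\gamma=\sigma_s-\beta\qquad\text{for all }s\ge\tau.\label{eq:margin}
\end{equation}
Given (\ref{eq:margin}), each component satisfies $\frac{d}{dt}|e_i|\le-\beta-\sigma_e|e_i|$ after time $\tau$ wherever $e_i\ne0$. Consequently,
\begin{equation}
e(t)=0\qquad\text{for all }t\ge\tau+\frac1{\sigma_e}\ln\left(1+\frac{\sigma_e\|e(\tau)\|_\infty}\beta\right).\label{eq:reach}
\end{equation}

Let $\overline v$ be the bound on $\|\dot x\|$ from Lemma \ref{lem:basic}. Let $\varpi(h)$ be the supremum of $\|g(x,\theta)-g(x',\theta)\|_\infty$ over $\theta\in\Theta$ and $x,x'\in\mathcal X$ with $\|x-x'\|\le\overline vh$. The function $\varpi$ is nondecreasing, and $\varpi(h)\to0$ as $h\to0$. For $s\in[t,t+h]$, one has $\|G(s)-G(t)\|_\infty\le\varpi(h)+CI(t,t+h)$. Averaging the inclusion for $y$ in (\ref{eq:loop}) over $[t,t+h]$ therefore gives
\begin{equation}
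\|G(t)\|_\infty\le\sigma_o+\varpi(h)+q_h(t),\qquad q_h(t)\triangleq\frac{\|y(t)\|+\|y(t+h)\|}{h}+CI(t,t+h).\label{eq:average}
\end{equation}

For (i), select $h$ with $\varpi(h)\le\gamma$. Since $\lambda>0$, Lemma \ref{lem:basic} gives $q_h(t)\to0$. Thus (\ref{eq:margin}) holds for some $\tau$.

For (ii), let $a\triangleq\lambda^{-1/2}$. Fubini's theorem and $\lambda\int_0^\infty\|y\|\,dt\le R(0)$ give
\begin{equation}
\int_0^\infty q_a(t)\,dt\le\frac{2R(0)}{\lambda a}+CaR(0)\le Ca.\label{eq:qint}
\end{equation}
Let $h\ge a$. By (\ref{eq:average}) with averaging length $a$, the quantities in Lemma \ref{lem:short} satisfy $\delta_o\le2\varpi(h)+q_a(t)$ and $\sqrt\lambda\|y(t)\|\le q_a(t)$. Hence, for all $s\in[t,t+h]$,
\begin{equation}
\|G(s)\|_\infty\le\sigma_o+\delta_o+CI(t,t+h)\le\sigma_o+C_2\left(h+\varpi(h)+q_a(t)\right),\label{eq:propagate}
\end{equation}
with $C_2$ independent of $\lambda$ and $h$.

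Now fix $h>0$, independently of $\lambda$, so that $C_2(h+\varpi(h))\le\gamma$. By (\ref{eq:qint}) and Markov's inequality, there is $C_3\ge1$, depending on $\beta$, such that $|\{t\ge0:C_2q_a(t)>\gamma\}|<C_3a$. Set $\tau\triangleq C_3a$ and $\lambda_0\triangleq(C_3/h)^2$, so that $a\le\tau\le h$ for $\lambda\ge\lambda_0$. For every $s\ge\tau$, the interval $[s-\tau,s]$ contains a time $t$ with $C_2q_a(t)\le\gamma$. Applying (\ref{eq:propagate}) at this $t$ proves (\ref{eq:margin}). Finally, $\|e(\tau)\|_\infty\le\|e(0)\|_\infty+C\tau$, so (\ref{eq:reach}) implies (\ref{eq:settling}).
\end{IEEEproof}

\begin{rem}
The first term in (\ref{eq:settling}) is the worst-case reaching time of a nonadaptive sliding-mode loop whose perturbation is bounded by $\sigma_s-\beta$. By the choice of $\sigma_o$ and $\beta$, this level can be brought arbitrarily close to $\overline\varepsilon+\overline\Delta$. The term $\Phi'\tilde\theta$, which (\ref{eq:gain}) does not cover, thus adds only $O(\lambda^{-1/2})$ to the bound. The threshold $\lambda_0$ depends on a modulus of continuity of $f$, whereas part (i) needs no such information.
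\end{rem}

\subsection{Convergence Rates of the Original Law}

In the rest of this section, $\lambda=0$ and $f$ is Lipschitz on $\mathcal X$. Thus $R(t)=\int_t^\infty\|e\|_1\,d\tau$. Let $\ell\ge0$ be a one-sided Lipschitz constant of the approximation error, i.e.,
\begin{equation}
(x-x')^T\left(g(x,\theta)-g(x',\theta)\right)\le\ell\|x-x'\|^2,\qquad x,x'\in\mathcal X,\ \theta\in\Theta.\label{eq:ell}
\end{equation}
The excess of the current approximation error over $\sigma_s$, on the remaining reference, is
\[
\delta(t)\triangleq\sup_{s\ge t}\big(\|g(x_d(s),\hat\theta(t))\|_\infty-\sigma_s\big)_+\le C.
\]
Since $e$ is bounded and Lipschitz, $\|e\|$ stays above $\|e(t)\|/2$ for a time $c\|e(t)\|\le1$ after $t$. Hence
\begin{equation}
\|e(t)\|^2\le CI(t,t+1).\label{eq:lip}
\end{equation}
The next two lemmas show that a small excess leaves little future error, and that an excess produces error when the reference encounters it.

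\begin{lem}\label{lem:tail}
For $s\ge t$, the quantity $I=I(t,s)$ satisfies
\begin{equation}
I^2\le C\left(\|e(t)\|^2+\delta(t)I+I^3+(\ell-\sigma_e)_+\int_t^s\|e\|^2d\tau\right).\label{eq:tail0}
\end{equation}
If $\sigma_e\ge\ell$, then for all $t\ge0$,
\begin{equation}
R(t)\le C_1\left(\|e(t)\|+\delta(t)\right).\label{eq:tail}
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $W\triangleq\frac12\|e\|^2+\frac12w^T\Gamma^{-1}w$. By (\ref{eq:taylor}), and by (\ref{eq:ell}) with $x'=x_d$ and $\theta=\hat\theta(t)$,
\[
\dot W=e^T(G+\Phi'w)-\sigma_e\|e\|^2-\sigma_s\|e\|_1\le\left(\delta(t)+CI^2\right)\|e\|_1+(\ell-\sigma_e)\|e\|^2.
\]
Integration bounds $\|w(s)\|^2$ by the right-hand side of (\ref{eq:tail0}). Since $\|e\|\le\kappa$, (\ref{eq:reverse}) gives $I^2\le C(\|e(t)\|^2+\|w(s)\|^2)$, which proves (\ref{eq:tail0}). Lemma \ref{lem:scalar} with $P=\|e(t)\|+\delta(t)$ then gives (\ref{eq:tail}).
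\end{IEEEproof}

\begin{lem}\label{lem:force}
There is $c_*>0$ with the following property. Let $0\le s\le a$, $h\in(0,1]$, $\nu>0$, and $\varsigma\in\{-1,1\}$. Suppose that $\varsigma g_i(x_d(\tau),\hat\theta(s))\ge\sigma_s+\nu$ for some $i$ and all $\tau\in[a,a+h]$. If $I(s,a+h)\le c_*\nu$, then $I(a,a+h)\ge c\nu h^2$.
\end{lem}

\begin{IEEEproof}
On $[a,a+h]$, (\ref{eq:loop}) and (\ref{eq:dissipation}) give $\varsigma\dot e_i\ge\nu-CI(s,a+h)-C\|e\|_1\ge\nu/2-C\|e\|_1$ if $c_*$ is small. Multiply by $\min\{\tau-a,a+h-\tau\}$ and integrate by parts. The result is $\nu h^2/8\le(1+Ch)I(a,a+h)$.
\end{IEEEproof}

The speed of convergence depends on how often the reference revisits its range. An interval $[s,s']$ with $s'\ge s+1$ is called an \emph{$r$-sweep} if every point of $x_d([s,\infty))$ is within distance $r$ of $x_d([s,s'])$. Let $N_r(t)$ be the largest number of nonoverlapping $r$-sweeps in $[0,t]$. Since $x_d([s,\infty))$ is totally bounded, an $r$-sweep starts at every $s$. Hence $N_r(t)\to\infty$ for every admissible reference and every $r>0$. Sharp exponents are obtained for the following class.

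\begin{assumption}\label{as:qp}
The drift $f$ is $C^2$, and $x_d(t)=X(\omega t)$, where $X:\T^d\to\R^n$ is $C^2$. For some $\gamma_0>0$, the frequency vector satisfies $|k^T\omega|\ge\gamma_0\|k\|^{-d}$ for all $k\in\mathbb Z^d\setminus\{0\}$.
\end{assumption}

\begin{rem}
The case $d=1$ contains all $C^2$ periodic references. For any $d$, almost every $\omega$ satisfies the frequency condition, by the Borel--Cantelli lemma and $\sum_{k\ne0}\|k\|^{-d-1}<\infty$. The reference simulated in \cite{Patil} has ten random frequencies, so it is almost surely of this form with $d=10$. Under Assumption \ref{as:qp}, constants may also depend on $X$, $\omega$, and $\gamma_0$.
\end{rem}

\begin{lem}\label{lem:occupation}
Under Assumption \ref{as:qp}, there is $C_*>0$ such that, for all $\psi\in\T^d$, $r\in(0,1]$, and bounded intervals $\mathcal I$ with $|\mathcal I|\ge C_*r^{-d}$,
\[
cr^d|\mathcal I|\le\left|\{t\in\mathcal I:\dist(\omega t,\psi)\le r\}\right|\le Cr^d|\mathcal I|.
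\]
\end{lem}

\begin{IEEEproof}
Write $\mathcal I=[t_0-L,t_0+L]$, lift $\psi$ to $\R^d$, and for $F:\R\times\R^d\to\R$ define
\[
\mathcal A(F)\triangleq\int_\R\sum_{j\in\mathbb Z^d}F\left(\frac{t-t_0}{L},\frac{\omega t-\psi+2\pi j}{r}\right)dt.
\]
The measure to be estimated is $\mathcal A(\mathbf 1_Q)$, where $Q$ is the product of $[-1,1]$ and the closed unit ball of $\R^d$. Suppose $F$ is a Schwartz function whose Fourier transform $\widehat F$ is supported in the ball of radius $B$. Poisson summation gives
\[
\mathcal A(F)=L\left(\frac r{2\pi}\right)^d\sum_{k\in\mathbb Z^d}\widehat F(-Lk^T\omega,rk)\exp\left(\mathrm ik^T(\omega t_0-\psi)\right).
\]
A nonzero term with $k\ne0$ requires $\|k\|\le B/r$ and $L|k^T\omega|\le B$. This is impossible for $L>B^{d+1}r^{-d}/\gamma_0$, and then $\mathcal A(F)=L(r/2\pi)^d\int F$.

Let $H\ge0$ be the square of the inverse Fourier transform of a nonzero, even, nonnegative, smooth function with compact support in $\R^{1+d}$. Then $H(0)>0$. For a large fixed $A$, the functions
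\[
F_+(v)\triangleq\frac{2H(v/A)}{H(0)},\qquad F_-(v)\triangleq\frac{(1-\|v\|^2)H(Av)}{\max H}
\]
satisfy $F_-\le\mathbf 1_Q\le F_+$ and $\int F_->0$. Both are Schwartz functions with compactly supported Fourier transforms, so $\mathcal A(F_-)\le\mathcal A(\mathbf 1_Q)\le\mathcal A(F_+)$ proves the lemma.
\end{IEEEproof}

\begin{lem}\label{lem:window}
Under Assumption \ref{as:qp}, the following hold for any $\sigma_e>0$.
\begin{enumerate}
\item[(a)] If $\delta(s)\ge2\nu>0$, then $I(s,s+C\nu^{-d/2})\ge c\nu^{3/2}$.
\item[(b)] The limiting margin $\Sigma(\psi)\triangleq\sigma_s-\|g(X(\psi),\theta_\infty)\|_\infty$ is nonnegative on $\T^d$.
\item[(c)] Suppose (\ref{eq:tail}) holds, with some constant $C_1$, for all $t\ge t_*$. If $t_*\le t_0\le t_1$, $R(t_0)=\rho>0$, and $R(t_1)\ge\rho/2$, then
\begin{equation}
t_1-t_0\le C\rho^{-(d+1)/2}.\label{eq:halving}
\end{equation}
Moreover, $R(t)\le C(1+t-t_*)^{-2/(d+1)}$ for $t\ge t_*$. Here $C$ also depends on $C_1$.
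\end{enumerate}
\end{lem}

\begin{IEEEproof}
(a) Let $(i,\varsigma,\psi)$ maximize $\varsigma g_i(X(\psi),\hat\theta(s))$. The maximum is at least $\sigma_s+2\nu$, the gradient in $\psi$ vanishes there, and the Hessian is bounded by $C$ on $\T^d$. Take $h\triangleq c\sqrt\nu\le1$ with $c$ small. Then $\varsigma g_i(x_d(\tau),\hat\theta(s))\ge\sigma_s+\nu$ on $[a,a+h]$ whenever $\dist(\omega a,\psi)\le h$.

Let $L\triangleq C_*h^{-d}$, so that $L+1\le C\nu^{-d/2}$. By Lemma \ref{lem:occupation}, the set $A\triangleq\{a\in[s,s+L]:\dist(\omega a,\psi)\le h\}$ has measure at least $c$. If $I(s,s+L+1)>c_*\nu$, the claim holds because $\nu\le C$. Otherwise, Lemma \ref{lem:force} applies to every $a\in A$, and
\[
hI(s,s+L+1)\ge\int_AI(a,a+h)\,da\ge c\nu h^2.
\]
Dividing by $h$ proves (a).

(b) By Lemma \ref{lem:occupation}, $\{\omega\tau:\tau\ge s\}$ is dense in $\T^d$ for every $s$. If $\Sigma$ were negative somewhere, then $\delta(s)\ge2\nu$ would hold for a fixed $\nu>0$ and all large $s$. By (a), this contradicts $R(s)\to0$.

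(c) Every subinterval of $[t_0,t_1]$ of length $4C_1$ contains a time $s$ with $\|e(s)\|\le\rho/(4C_1)$. At that time, (\ref{eq:tail}) and $R(s)\ge\rho/2$ give $\delta(s)\ge\rho/(4C_1)$. By (a) and $\rho\le C$, every subinterval of length $C\rho^{-d/2}$ contributes at least $c\rho^{3/2}$ to $I(t_0,t_1)\le\rho/2$. There are at most $C\rho^{-1/2}$ nonoverlapping subintervals of this length, which proves (\ref{eq:halving}). If $R(t)>0$, divide $[t_*,t]$ at times where $R$ equals $2R(t),4R(t),\ldots$ and sum (\ref{eq:halving}) over the pieces. This gives $t-t_*\le CR(t)^{-(d+1)/2}$, and the last claim follows because $R\le C$.
\end{IEEEproof}

Under Assumption \ref{as:qp}, combining (\ref{eq:loop}), (\ref{eq:ell}), and $\|\hat\theta-\theta_\infty\|\le CR$ also yields
\begin{equation}
\frac{d}{dt}\frac12\|e\|^2\le(\ell-\sigma_e)\|e\|^2+\left(CR(t)-\Sigma(\omega t)\right)\|e\|_1.\label{eq:energy}
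\end{equation}

\begin{thm}\label{thm:rates}
Let the plant (\ref{eq:plant}) be controlled by (\ref{eq:u}) and the original law, under the standing hypotheses. Suppose that $f$ is Lipschitz on $\mathcal X$ and that $\sigma_e\ge\ell$. Then the following bounds hold for all $t\ge0$, uniformly over $z(0)\in\mathcal S$.
\begin{enumerate}
\item[(i)] For every admissible reference and every $r>0$,
\[
\|e(t)\|^2+\|\hat\theta(t)-\theta_\infty\|+R(t)\le C\left(r+(1+N_r(t))^{-1/2}\right).
\]
\item[(ii)] Under Assumption \ref{as:qp},
\[
\|e(t)\|+\|\hat\theta(t)-\theta_\infty\|+R(t)\le C(1+t)^{-2/(d+1)}.
\]
\item[(iii)] Under Assumption \ref{as:qp} with $d=1$, $\|e(t)\|\le C(1+t)^{-3/2}$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
(i) By (\ref{eq:lip}) and Lemma \ref{lem:basic}, it suffices to bound $R$. The first step is to show that, for a large constant $C_4$, every $r$-sweep $[s,s']$ with $R(s)\ge C_4r$ satisfies
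\begin{equation}
I(s,s')\ge cR(s)^3.\label{eq:sweep}
\end{equation}
Let $\nu\triangleq R(s)/(8C_1)$. By (\ref{eq:tail}), $\|e(s)\|\ge4\nu$ or $\delta(s)\ge4\nu$. In the first case, (\ref{eq:sweep}) follows from (\ref{eq:lip}) and $R\le C$. In the second case, some $\varsigma g_i(\cdot,\hat\theta(s))$ is at least $\sigma_s+3\nu$ at a point of $x_d([s,\infty))$. If $C_4$ is large, it is then at least $\sigma_s+2\nu$ at a point of $x_d([s,s'])$. Since $x_d$ is Lipschitz, it is at least $\sigma_s+\nu$ along a subinterval of $[s,s']$ of length $h=c\nu\le1$. Lemma \ref{lem:force} gives $I(s,s')\ge\min\{c_*\nu,c\nu h^2\}$, which proves (\ref{eq:sweep}).

If $R(t)\ge C_4r$, then (\ref{eq:sweep}) applies to every $r$-sweep in $[0,t]$ and gives $R(s')^{-2}\ge R(s)^{-2}+2c$. Hence $R(t)^{-2}\ge c(1+N_r(t))$, and (i) follows.

(ii) Lemmas \ref{lem:tail} and \ref{lem:window}(c), with $t_*=0$, bound $R$ and therefore $\|\hat\theta-\theta_\infty\|$. Let $T_0\triangleq2\pi/\|\omega\|$. For $t\ge T_0$, select $s\in[t-T_0,t]$ with $\|e(s)\|\le I(t-T_0,t)/T_0$. Integrating (\ref{eq:energy}) from $s$ to $t$, with $\Sigma\ge0$ and $\sigma_e\ge\ell$, gives
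\begin{equation}
\|e(t)\|^2\le CR(t-T_0)\,I(t-T_0,t).\label{eq:point}
\end{equation}
In particular, $\|e(t)\|\le CR(t-T_0)$. Since $e$ is bounded on $[0,T_0]$, this proves (ii).

(iii) Now $T_0$ is a period of $x_d$. Let the superscript $+$ denote evaluation at time $t+T_0$, and define
\[
e_\Delta\triangleq e^+-e=x^+-x,\qquad\theta_\Delta\triangleq\hat\theta^+-\hat\theta,\qquad D\triangleq\frac12\|e_\Delta\|^2+\frac12\theta_\Delta^T\Gamma^{-1}\theta_\Delta.
\]
The signum terms make a nonpositive contribution to $\dot D$ by monotonicity. Therefore
\begin{align*}
\dot D\le{}&e_\Delta^T\left(g(x^+,\hat\theta^+)-g(x,\hat\theta^+)\right)-\sigma_e\|e_\Delta\|^2\\
&+e_\Delta^T\left(g(x,\hat\theta^+)-g(x,\hat\theta)+\Phi'(x,\hat\theta)\theta_\Delta\right)\\
&+\theta_\Delta^T\left(\Phi'(x^+,\hat\theta^+)-\Phi'(x,\hat\theta)\right)^Te^+.
\end{align*}
The first line is nonpositive by (\ref{eq:ell}). The second is at most $C\|e_\Delta\|\|\theta_\Delta\|^2$, and the third is at most $C\|e^+\|D$. Hence $\dot D\le C(\|e\|+\|e^+\|)D$. Since $R(0)\le C$, Gr\"onwall's inequality gives $D(t)\le CD(s)$ for all $s\le t$.

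By (\ref{eq:dissipation}), $\sqrt{D(s)}\le C(\|e(s)\|+\|e(s+T_0)\|+I(s,s+T_0))$. Averaging over $s\in[t/2,t]$ and using (ii) yields
\[
\sqrt{D(t)}\le\frac Ct\int_{t/2}^t\sqrt{D(s)}\,ds\le\frac{CR(t/2)}t\le\frac C{t^2}.
\]
Since $\mathcal V$ is Lipschitz in $z$ on $\{\|z\|\le\kappa\}$,
\[
\mu I(t,t+T_0)\le\mathcal V(t)-\mathcal V(t+T_0)\le C\sqrt{D(t)}\le Ct^{-2}.
\]
Substitution into (\ref{eq:point}) gives $\|e(t)\|^2\le Ct^{-3}$ for $t\ge2T_0$, which proves (iii).
\end{IEEEproof}

\subsection{Exact Rates}

Under Assumption \ref{as:qp}, a solution is said to have \emph{quadratic contact} if there are a finite nonempty set $Z\subset\T^d$ and $c_Z>0$ such that
\begin{equation}
\Sigma(\psi)\ge c_Z\dist(\psi,Z)^2\qquad\text{for all }\psi\in\T^d.\label{eq:contact}
\end{equation}
By Lemma \ref{lem:window}(b) and compactness, this holds if each function $\pm g_i(X(\cdot),\theta_\infty)$ has a negative definite Hessian wherever it equals $\sigma_s$. Let $\zeta(t)\triangleq\dist(\omega t,Z)$. In this subsection $\sigma_e>0$ is arbitrary, and constants may also depend on $c_Z$ and the number of points in $Z$.

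\begin{lem}\label{lem:excursion}
Under Assumption \ref{as:qp} and (\ref{eq:contact}), there is a constant $\rho_0>0$ with the following properties. Every interval of length one on which $\|e\|+R\le\rho_0$ contains a zero of $e$. If $e(t_0)=0$ and $\|e\|+R\le\rho_0$ on $[t_0,\infty)$, then for all $t\ge t_0$,
\begin{equation}
\|e(t)\|\le CR(t)^{3/2},\qquad\text{and}\qquad e(t)=0\ \text{ if }\ \zeta(t)>CR(t)^{1/2}.\label{eq:bursts}
\end{equation}
\end{lem}

\begin{IEEEproof}
By (\ref{eq:energy}) and (\ref{eq:contact}), wherever $e\ne0$,
\begin{equation}
\frac d{dt}\|e\|\le C(\|e\|+R)-c_Z\zeta^2.\label{eq:norm}
\end{equation}
Let $h,r\in(0,1]$. During $[a,a+h]$, the line $t\mapsto\omega t$ comes within distance one of a bounded number of lifts of points of $Z$. It spends at most $2r/\|\omega\|$ time units within distance $r$ of each. Thus $|\{t\in[a,a+h]:\zeta(t)\le r\}|\le C_5r$ with $C_5\ge1$. Taking $r=h/(2C_5)$ gives
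\begin{equation}
\int_a^{a+h}\zeta^2dt\ge ch^3.\label{eq:cubic}
\end{equation}
If $e$ had no zero in a unit interval on which $\|e\|+R\le\rho_0$, integration of (\ref{eq:norm}) would give $0\le C\rho_0-c$. This is false for small $\rho_0$, which proves the first assertion.

Consequently, every component of $\{t>t_0:e(t)\ne0\}$ is an interval $(a,a+h)$ with $h\le1$ and $e(a)=e(a+h)=0$. Let $M$ be the maximum of $\|e\|$ on it. Integrating (\ref{eq:norm}) over the whole component, and also up to a maximum point, gives
\begin{equation}
\int_a^{a+h}\zeta^2dt\le Ch(M+R(a)),\qquad M\le Ch(M+R(a)).\label{eq:two}
\end{equation}
By (\ref{eq:cubic}), $h^2\le C(M+R(a))\le C\rho_0$. For small $\rho_0$, the second inequality in (\ref{eq:two}) then gives $M\le ChR(a)$. Hence $h\le CR(a)^{1/2}$ and $M\le CR(a)^{3/2}$. The first inequality in (\ref{eq:two}) gives $\zeta\le CR(a)^{1/2}$ at some point of the component. Since $\zeta$ is $\|\omega\|$-Lipschitz, such a bound holds on the whole component. Finally, $I(a,a+h)\le ChM\le CR(a)^2\le R(a)/2$ for small $\rho_0$. Thus $R(a)\le2R(t)$ on the component, and (\ref{eq:bursts}) follows.
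\end{IEEEproof}

\begin{thm}\label{thm:exact}
Let the plant (\ref{eq:plant}) be controlled by (\ref{eq:u}) and the original law, under the standing hypotheses and Assumption \ref{as:qp}, with any $\sigma_e>0$. For every solution with quadratic contact, either $e(t)=0$ for all large $t$, or
\begin{equation}
\|\hat\theta(t)-\theta_\infty\|\asymp R(t)\asymp t^{-2/(d+1)},\qquad\sup_{s\ge t}\|e(s)\|\asymp t^{-3/(d+1)}.\label{eq:exact}
\end{equation}
\end{thm}

\begin{IEEEproof}
Suppose the first alternative fails, so that $R(t)>0$ for all $t$. Since $\|e\|+R\to0$, Lemma \ref{lem:excursion} gives (\ref{eq:bursts}) for all large $t$. Thus $E(t)\triangleq\sup_{s\ge t}\|e(s)\|\le CR(t)^{3/2}$. Letting $s\to\infty$ in (\ref{eq:tail0}) yields
\[
R^2\le C\left(R^3+\delta R+R^{5/2}\right).
\]
Hence $R\le C\delta$ for all large $t$, and Lemma \ref{lem:window}(c) applies. In particular, $R(t)=O(t^{-2/(d+1)})$.

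For the lower bounds, consider large times $t_0<t_1$ with $R(t_0)=\rho$ and $R(t_1)=\rho/2$. On $[t_0,t_1]$, the error vanishes unless $\zeta\le r\triangleq C\sqrt\rho$, and $r\le1$. Apply Lemma \ref{lem:occupation} at each point of $Z$, on an interval of length $\max\{t_1-t_0,C_*r^{-d}\}$ containing $[t_0,t_1]$. This gives
\begin{equation}
\frac\rho2=I(t_0,t_1)\le CE(t_0)\left(\rho^{d/2}(t_1-t_0)+1\right).\label{eq:lower}
\end{equation}
Substituting $E(t_0)\le C\rho^{3/2}$ gives $t_1-t_0\ge c\rho^{-(d+1)/2}$ for small $\rho$. Since $R$ is continuous, positive, and tends to zero, every large time can serve as $t_1$, and also as $t_0$. Therefore $R(t)\ge ct^{-2/(d+1)}$ for large $t$. Substituting (\ref{eq:halving}) into (\ref{eq:lower}) instead gives $E(t_0)\ge c\rho^{3/2}$, so $E\asymp R^{3/2}$. Finally, (\ref{eq:reverse}) with $s\to\infty$ gives $\mu R\le CR^3+C\|\hat\theta-\theta_\infty\|$. Together with Lemma \ref{lem:basic}, this proves $\|\hat\theta-\theta_\infty\|\asymp R$.
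\end{IEEEproof}

\section{Comparative Example}\label{sec:example}

The two adaptation laws are now compared analytically on a plant that the ResNet represents exactly. With $\mathbf e_1$ denoting the first coordinate vector of $\R^n$, let
\begin{equation}
f(x)=x,\qquad x_d(t)=X(\omega t),\qquad X(\psi)\triangleq\Big(2+\frac1d\sum_{j=1}^d\sin\psi_j\Big)\mathbf e_1,\label{eq:example}
\end{equation}
where $\omega$ satisfies the frequency condition of Assumption \ref{as:qp}.

\begin{thm}\label{thm:example}
Consider (\ref{eq:example}) with any $n,d\ge1$, any ResNet (\ref{eq:resnet}) with $\tanh$ activations, and any gains $\Gamma$ and $\sigma_e>0$. For every sufficiently small $\sigma_s>0$, the quantities $\theta^*,\kappa,\overline\varepsilon,\overline\Delta,\ell$ can be chosen so that Assumption \ref{as:approx}, (\ref{eq:gain}), and $\sigma_e\ge\ell$ hold, and so that there is a nonempty open set $\mathcal U\subset\mathcal S$ with the following property. Every solution with $z(0)\in\mathcal U$ satisfies (\ref{eq:exact}) if $\lambda=0$, and has $e(t)=0$ for all large $t$ if $\lambda>0$.
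\end{thm}

\begin{IEEEproof}
\emph{Choice of the constants.} Let $\theta^*$ have the value $1$ in the $(1,1)$ entries of $V_{1,0},\ldots,V_{1,k_1-1}$ and the value $0$ elsewhere. Then $\Phi(x,\theta^*)=x=f(x)$. Let $\chi$ be the $k_1$-fold composition of $\tanh$, and let $b\triangleq\sigma_s/\chi(3)$. Obtain $\theta^\circ$ from $\theta^*$ by changing the $(1,1)$ entry of $V_{1,k_1}$ to $-b$. Then
\[
g(x,\theta^\circ)=b\chi(x_1)\mathbf e_1,\qquad\|\theta^\circ-\theta^*\|=b.
\]
Take $\overline{x_d}=3$ and $\kappa\triangleq2b\sqrt{\alpha_2/\alpha_1}$, so that $\mathcal S=\{\|z\|<2b\}$. Since $\Phi$ is smooth and $g(\cdot,\theta^*)=0$, one can take $\overline\varepsilon=\sigma_s^2$, $\overline\Delta=O(\sigma_s^2)$, and $\ell=O(\sigma_s)$ as $\sigma_s\to0$. Thus (\ref{eq:gain}) and $\sigma_e\ge\ell$ hold for small $\sigma_s$, which is fixed from now on. The assertion for $\lambda>0$ follows from Theorem \ref{thm:finite}, so let $\lambda=0$.

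\emph{Choice of $\mathcal U$.} The function $\delta_0(\theta)\triangleq\max_\psi\|g(X(\psi),\theta)\|_\infty-\sigma_s$ is Lipschitz on $\Theta$ and vanishes at $\theta^\circ$. It becomes positive when the entry $-b$ is decreased. Hence, for small $r>0$, the conditions
\[
\|\hat\theta(0)-\theta^\circ\|<r,\qquad\|e(0)\|<\delta_0(\hat\theta(0))
\]
define a nonempty open set $\mathcal U\subset\mathcal S$. For $z(0)\in\mathcal U$, density of the orbit gives $\delta(0)=\delta_0(\hat\theta(0))\le Cr$. By (\ref{eq:tail}), (\ref{eq:dissipation}), and (\ref{eq:lip}),
\begin{equation}
R(t)+\|\hat\theta(t)-\theta^\circ\|+\|e(t)\|^2\le Cr\qquad\text{for all }t\ge0.\label{eq:small}
\end{equation}
Lemma \ref{lem:window}(b) gives $\delta_0(\theta_\infty)\le0$, and therefore
\begin{equation}
\|e(0)\|<\delta_0(\hat\theta(0))\le C\|\hat\theta(0)-\theta_\infty\|\le CR(0).\label{eq:positive}
\end{equation}
In particular, $R(0)>0$.

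\emph{Quadratic contact.} The function $g_1(X(\cdot),\theta^\circ)$ is positive and has a unique maximizer, $(\pi/2,\ldots,\pi/2)$, where its Hessian is negative definite. The other components of $g(X(\cdot),\theta^\circ)$ vanish. For small $r$, (\ref{eq:small}) makes $g(X(\cdot),\theta_\infty)$ close to this map in $C^2$. Its maximum norm is then its first component. That component is uniformly strongly concave on a fixed ball around $(\pi/2,\ldots,\pi/2)$, and is below its maximum by a fixed amount outside the ball. The maximum is at most $\sigma_s$, so (\ref{eq:contact}) holds with $Z$ equal to the maximizer and with $c_Z$ independent of $r$ and of the solution.

\emph{Exclusion of finite-time convergence.} Note that $\|g(x_d(0),\theta^\circ)\|_\infty=b\chi(2)<\sigma_s$. By (\ref{eq:small}), there are $\beta,t'>0$, independent of small $r$, such that $\|G\|_\infty\le\sigma_s-\beta$ on $[0,t']$. On this interval each nonzero $|e_i|$ decreases at a rate of at least $\beta$. Thus $e(t_0)=0$ at $t_0\triangleq\|e(0)\|/\beta$, which is less than $t'$ for small $r$. By (\ref{eq:positive}),
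\[
I(0,t_0)\le C\|e(0)\|^2\le CrR(0)<R(0)
\]
for small $r$, so $R(t_0)>0$. For small $r$, (\ref{eq:small}) also allows Lemma \ref{lem:excursion} to be applied from time $t_0$. It gives $\dot R=-\|e\|_1\ge-CR^{3/2}\ge-CR$. Hence $R$ never vanishes, and Theorem \ref{thm:exact} yields (\ref{eq:exact}).
\end{IEEEproof}

Theorem \ref{thm:example} shows that the exponent $2/(d+1)$ for the weights and for $R$ in Theorem \ref{thm:rates}(ii), and the exponent $3/2$ in Theorem \ref{thm:rates}(iii), cannot be increased. With ten frequencies, the envelope of the tracking error in this example decays as $t^{-3/11}$ under the original law, while every $\lambda>0$ gives exact tracking in finite time.

\begin{rem}
Under the original law, no decaying bound on $\|e(t)\|$ holds uniformly over admissible references. In the example, start with $e(0)=0$ and replace $-b$ by $-b'$, where $b'$ is slightly larger than $b$ and $b'\chi(2)<\sigma_s$. Hold the reference at $2\mathbf e_1$ until a time $t_w$, and then use $(2+\sin^2(t-t_w))\mathbf e_1$, which is admissible if $\overline{v_d}\ge1$. There is a solution that rests until $t_w$ and then follows a time shift of a fixed solution for $t_w=0$. That solution cannot have $e\equiv0$, because the weights would then be constant while $b'\chi(3)>\sigma_s$. Thus an error of a fixed size can occur arbitrarily late. Theorem \ref{thm:finite}(ii) excludes this behavior for $\lambda\ge\lambda_0$.
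\end{rem}

\section{Conclusion and Future Work}

An observer-based term in the adaptation law strengthens the asymptotic guarantee of \cite{Patil} to exact finite-time tracking under the same hypotheses. For a sufficiently large gain on that term, the settling time is uniform over admissible references. Under additional smoothness and gain conditions, the original law converges at polynomial rates for Diophantine quasi-periodic references. The weight exponent is optimal for every number of frequencies, and the tracking exponent is optimal for periodic references.

Like \cite{Patil}, the analysis assumes ideal switching, noise-free state measurements, and initial conditions in $\mathcal S$. Extensions to sampled and noisy measurements are left for future work. For $d\ge2$ and without quadratic contact, the results place the worst-case pointwise tracking exponent of the original law between $2/(d+1)$ and $3/(d+1)$, but do not determine it. Its rate when $\sigma_e<\ell$ and quadratic contact fails is also not determined here.

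\begin{thebibliography}{99}

\bibitem{Lewis}
F.~L. Lewis, A.~Yesildirek, and K.~Liu, ``Multilayer neural-net robot controller with guaranteed tracking performance,'' \emph{IEEE Trans. Neural Netw.}, vol.~7, no.~2, pp.~388--399, 1996.

\bibitem{PatilDNN}
O.~S. Patil, D.~M. Le, M.~L. Greene, and W.~E. Dixon, ``Lyapunov-derived control and adaptive update laws for inner and outer layer weights of a deep neural network,'' \emph{IEEE Control Syst. Lett.}, vol.~6, pp.~1855--1860, 2022.

\bibitem{Patil}
O.~S. Patil, D.~M. Le, E.~J. Griffis, and W.~E. Dixon, ``Lyapunov-based deep residual neural network (ResNet) adaptive control,'' arXiv:2404.07385, 2024.

\bibitem{He}
K.~He, X.~Zhang, S.~Ren, and J.~Sun, ``Deep residual learning for image recognition,'' in \emph{Proc. IEEE Conf. Comput. Vis. Pattern Recognit.}, pp.~770--778, 2016.

\bibitem{Composite}
O.~S. Patil, E.~J. Griffis, W.~A. Makumi, and W.~E. Dixon, ``Simultaneous online system identification and control using composite adaptive Lyapunov-based deep neural networks,'' arXiv:2311.13056.

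\bibitem{Hart}
R.~G. Hart, O.~S. Patil, Z.~I. Bell, and W.~E. Dixon, ``System identification and control using Lyapunov-based deep neural networks without persistent excitation: A concurrent learning approach,'' arXiv:2505.10678, 2025.

\bibitem{Hong}
Y.~Hong, J.~Wang, and D.~Cheng, ``Adaptive finite-time control of nonlinear systems with parametric uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol.~51, no.~5, pp.~858--862, 2006.

\bibitem{Cruz}
E.~Cruz-Zavala, J.~A. Moreno, and A.~Lor\'ia, ``On composite adaptive continuous finite-time control of a class of Euler--Lagrange systems,'' arXiv:2605.08751, 2026.

\bibitem{Levant}
A.~Levant, ``Sliding order and sliding accuracy in sliding mode control,'' \emph{Int. J. Control}, vol.~58, no.~6, pp.~1247--1263, 1993.

\bibitem{Utkin}
V.~I. Utkin, \emph{Sliding Modes in Control and Optimization}. Springer, 1992.

\bibitem{Crane}
``Neural-network-triggered nonlinear integral finite-time sliding mode control for underactuated tower cranes,'' arXiv:2612.20638, 2026.

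\bibitem{Slotine}
J.-J.~E. Slotine and W.~Li, ``Composite adaptive control of robot manipulators,'' \emph{Automatica}, vol.~25, no.~4, pp.~509--519, 1989.

\bibitem{Duarte}
M.~A. Duarte and K.~S. Narendra, ``Combined direct and indirect approach to adaptive control,'' \emph{IEEE Trans. Autom. Control}, vol.~34, no.~10, pp.~1071--1075, 1989.

\bibitem{Hovakimyan}
N.~Hovakimyan and C.~Cao, \emph{$\mathcal L_1$ Adaptive Control Theory: Guaranteed Robustness with Fast Adaptation}. SIAM, 2010.

\bibitem{Novikoff}
A.~B.~J. Novikoff, ``On convergence proofs on perceptrons,'' in \emph{Proc. Symp. Math. Theory Automata}, pp.~615--622, 1962.

\bibitem{Yakubovich}
V.~A. Yakubovich, ``Recurrent finitely convergent algorithms for solving systems of inequalities,'' \emph{Dokl. Akad. Nauk SSSR}, vol.~166, no.~6, pp.~1308--1311, 1966.

\bibitem{History}
A.~M. Annaswamy and A.~L. Fradkov, ``A historical perspective of adaptive control and learning,'' arXiv:2108.11336, 2021.

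\bibitem{Robinson}
S.~M. Robinson, ``An application of error bounds for convex programming in a linear space,'' \emph{SIAM J. Control}, vol.~13, no.~2, pp.~271--273, 1975.

\bibitem{diBernardo}
M.~di~Bernardo, P.~Kowalczyk, and A.~Nordmark, ``Bifurcations of dynamical systems with sliding: Derivation of normal-form mappings,'' \emph{Physica D}, vol.~170, no.~3--4, pp.~175--205, 2002.

\bibitem{Davis}
D.~Davis and W.~Yin, ``Convergence rate analysis of several splitting schemes,'' in \emph{Splitting Methods in Communication, Imaging, Science, and Engineering}, pp.~115--163, Springer, 2016.

\bibitem{Montgomery}
H.~L. Montgomery, \emph{Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis}. American Mathematical Society, 1994.

\bibitem{Filippov}
A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\end{thebibliography}
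\end{document}
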